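# A Sharp Epoch Threshold for the Closed-Loop Distribution Shift in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for stability constrained imitation learning bound the closed-loop loss by $\kappa\Gamma$. Here $\Gamma$ is the supervised generalization error, and the amplification factor $\kappa$ diverges as the expert becomes less stable. We show that on-policy epochs can replace $\kappa$ by a universal constant, up to an additive term of order $1/n$ in the number of trajectories. Our algorithm, Paired Aggregation Iterative Learning (PAILe), returns a single stationary policy from the given convex class and never optimizes under a stability constraint. Its number of epochs is a geometric parameter of the class, independent of the sample size and the horizon. For balls in a reproducing kernel Hilbert space, $4\kappa^2+2$ epochs suffice. We also show that on convex subsets of Hilbert balls, a learner that observes rollouts and returns a member of the class cannot beat the order $\kappa\Gamma$ with fewer than $c\kappa^2$ epochs. The worst-case amplification for these classes therefore falls from $\Theta(\kappa)$ to $O(1)$ at $\Theta(\kappa^2)$ epochs.

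## 1 Introduction

Imitation learning (IL) replaces an expensive controller by a policy fitted to its actions. The fitted policy is then evaluated on states produced by its own errors, so a small supervised error need not give a small closed-loop error.

Tu, Robey, and Matni (2021) quantified this gap for an exponentially incrementally stable expert with gain $\gamma$ and rate $\rho$. Let $L_\Delta$ bound the Lipschitz constant of the difference of two policies, and put $\kappa=\gamma L_\Delta/(1-\rho)$. Their Theorem 3.1 bounds the imitation loss of an $E$-epoch algorithm, CMILe, by at best

$$12\,\kappa\log(2+2\kappa)\,\Gamma_{n,E,\delta}, \tag{1.1}$$

where $\Gamma_{n,E,\delta}$ is a Rademacher bound for $n/E$ trajectories. Tu et al. (2022) later showed that one epoch of stability constrained behavior cloning already attains order $\kappa\Gamma_{n,1,\delta}$. They left open a theoretical account of the benefit of further epochs.

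We give such an account, with three results.

- **The factor $\kappa$ can be removed (§3).** PAILe attains loss $4\Gamma_{n,1,\delta}+\tilde O(E/n)$ in $E=H+2$ epochs, where $H$ is a tree height of the policy class. This height is finite for both policy families studied by Tu et al. (2021).
- **Stability need only be tested (§4).** Counterexamples to stability count against the same epoch budget. They yield stable policies and bounds independent of the horizon.
- **The number of epochs is sharp (§5).** Order $\kappa^2$ epochs are necessary for convex subsets of Hilbert balls. For general convex classes, order $H$ epochs can be necessary, and no function of $\kappa$ alone suffices.

### 1.1 Related Work

**Stability in Imitation Learning.** The closest results are those of Tu et al. (2021, 2022). TaSIL (Pfrommer et al., 2022) avoids stability constraints by matching derivatives of the expert. Our small-gain step, Lemma A.1, is a finite-difference version of its argument that needs no derivatives. Simchowitz et al. (2025) prove exponential lower bounds for offline imitation with unknown dynamics. Zhang et al. (2025) avoid these through action chunking or noise injection, with constants that still depend on the stability parameters.

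**On-Policy Interaction.** PAILe aggregates data as DAgger does (Ross et al., 2011). The regret analysis of DAgger needs a number of rounds that grows with the target accuracy. Cheng and Boots (2018) study its last iterate for strongly convex losses. Forward training (Ross and Bagnell, 2010) and the method of Viano et al. (2026) use one round per time step and return time-varying policies. Foster et al. (2024) limit the worst-case value of interaction when the expert can be learned in Hellinger distance, which generally fails for deterministic continuous actions.

**Mistake Bounds and Counterexamples.** We count epochs by a mistake-bound argument in the tradition of Novikoff (1962) and Littlestone (1988), and stop by the sampling test of Angluin (1988). The trees of §2.3 and their relation to uniform convexity go back to James (1972) and Enflo (1972). Ravanbakhsh and Sankaranarayanan (2019) combine a verifier with a demonstrator to learn control Lyapunov functions. Our lower bound reveals one symbol per round, as do lower bounds in parallel optimization (Nemirovski, 1994).

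## 2 Problem Formulation

We use the model of Tu et al. (2021). The system is

$$x_{t+1}=f(x_t)+g(x_t)u_t,\qquad x_t\in\mathbb R^p,\quad u_t\in\mathbb R^q.$$

A policy $\pi$ has closed loop $f^\pi_{\rm cl}=f+g\pi$ and trajectory $\varphi_t^\pi(\xi)$ from the initial state $\xi\sim\mathcal D$. For a horizon $T$, let

$$\Delta_{\pi_1,\pi_2}(x)=g(x)(\pi_1(x)-\pi_2(x)),\qquad \ell_{\pi'}(\xi;\pi_1,\pi_2)=\sum_{t=0}^{T-1}\|\Delta_{\pi_1,\pi_2}(\varphi_t^{\pi'}(\xi))\|.$$

Given the expert $\pi_\star$, we abbreviate the on-policy and on-expert losses as

$$L_\pi(\xi)=\ell_\pi(\xi;\pi,\pi_\star),\qquad L^\star_\pi(\xi)=\ell_{\pi_\star}(\xi;\pi,\pi_\star).$$

The goal is to find $\hat\pi$ in a class $\Pi$ with small $\mathbb E_\xi L_{\hat\pi}(\xi)$. We say that $\pi$ *agrees with the expert* at $x$ if $\Delta_{\pi,\pi_\star}(x)=0$. All suprema and selections are taken to be measurable.

### 2.1 Regularity Assumptions

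**Assumption 2.1.**

(a) The maps $f,g$ are bounded and Lipschitz, $\|g(x)\|\le B_g$, and $f(0)=0$.

(b) The class $\Pi$ is convex and contains $\pi_\star$. Its members are uniformly Lipschitz, are bounded by $B_\Pi$, and vanish at the origin.

(c) For all $\pi_1,\pi_2\in\Pi$, the map $\Delta_{\pi_1,\pi_2}$ is $L_\Delta$-Lipschitz.

(d) The distribution $\mathcal D$ is supported on a set $X$ inside the ball of radius $B_0$.

### 2.2 Nonlinear Robust Stability

**Definition 2.2.** A map $F$ is $(\beta,\rho,\gamma)$-E-δISS, with $\rho\in(0,1)$, if all sequences $x_{t+1}=F(x_t)+d_t$ and $y_{t+1}=F(y_t)$ satisfy

$$\|x_t-y_t\|\le\beta\rho^t\|x_0-y_0\|+\gamma\sum_{k<t}\rho^{t-1-k}\|d_k\|. \tag{2.1}$$

It is E-ISS if (2.1) holds for $y_t\equiv0$.

**Assumption 2.3.** The expert lies in $\Pi_\delta$, the set of policies in $\Pi$ with a $(\beta,\rho,\gamma)$-E-δISS closed loop.

Throughout, we write

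$$\bar\gamma=\frac{\gamma}{1-\rho},\qquad \kappa=\bar\gamma L_\Delta,\qquad \eta=\frac1{2\bar\gamma},\qquad \rho'=\frac{1+\rho}2,\qquad B_\star=\frac{\beta B_0L_\Delta}{1-\rho}.$$

With independent random signs $\varepsilon_i$, the statistical quantities in (1.1) are

$$\mathcal R_n(\Pi)=\sup_{\pi_d\in\Pi_\delta,\ \pi_g\in\Pi}\mathbb E\sup_{\pi\in\Pi}\frac1n\sum_{i=1}^n\varepsilon_i\ell_{\pi_d}(\xi_i;\pi,\pi_g),$$

$$\Gamma_{n,E,\delta}=2\mathcal R_{n/E}(\Pi)+B_\star\sqrt{\frac{E\log(4E/\delta)}n}.$$

We put $\Gamma_{n,\delta}=\Gamma_{n,1,\delta}$. When $E$ divides $n$, splitting the sample into blocks shows that $\Gamma_{n,\delta}\le\Gamma_{n,E,\delta}$.

### 2.3 Tree Height

Let $d(\pi,\pi')$ be the Lipschitz constant of $\Delta_{\pi,\pi'}$ on a set $\mathcal X$. By default $\mathcal X=\mathbb R^p$. When the screening step of Algorithm 1 is used, $\mathcal X$ may be the ball of radius $\beta B_0$.

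**Definition 2.4.** A *tree* in $\Pi$ is a complete binary tree of policies in which every internal node is the midpoint of its children $\pi,\pi'$, and $d(\pi,\pi')>\eta$. A *potential of height $H$* is a function $\Psi:\Pi\to\{0,\dots,H\}$ such that

$$d(\pi,\pi')>\eta\quad\Longrightarrow\quad\Psi\Big(\frac{\pi+\pi'}2\Big)\le\max\{\Psi(\pi),\Psi(\pi')\}-1. \tag{2.2}$$

A potential of height $H$ exists exactly when all trees have height at most $H$. In one direction, descend a tree through the child of larger potential. In the other, let $\Psi(\pi)$ be $H$ minus the largest height of a tree rooted at $\pi$. The least such $H$ does not depend on $n$, $T$, or $\mathcal D$.

## 3 Paired Aggregation Iterative Learning

Call a pair of states $(x,y)$ *steep* for $\pi$ if

$$\|\Delta_{\pi,\pi_\star}(x)-\Delta_{\pi,\pi_\star}(y)\|>\eta\|x-y\|.$$

Two expert labels decide whether a pair is steep. The on-policy loss can exceed twice the on-expert loss only if the two rollouts contain a steep pair. Each steep pair found raises the potential of the next policy.

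> **Algorithm 1: PAILe**
>
> **Input:** a potential $\Psi$ of height $H$, $E=H+2$, and an even budget $n\ge4E$.
>
> 1. Collect $n/2$ expert trajectories. Let $V$ be the set of policies in $\Pi$ that agree with the expert at all visited states.
> 2. Repeat lines 3–7, with one epoch per pass.
> 3. Choose $\pi\in\arg\min_V\Psi$.
> 4. *(Optional screening.)* Use the model to test whether $\|\varphi^\pi_t(\xi)\|>\beta(\rho')^t\|\xi\|$ for some $\xi\in X$ and $t<T$. If so, take such a $\xi$ and its first such $t$. Query the expert at the earlier states, select a steep pair $(\varphi_k^\pi(\xi),0)$ with $k<t$, and go to line 7.
> 5. Draw $\lfloor n/(4E)\rfloor$ fresh initial states. From each, roll out both $\pi$ and $\pi_\star$, and record the expert's actions along both rollouts.
> 6. If no observed pair $(\varphi^\pi_t(\xi),\varphi_t^{\pi_\star}(\xi))$ is steep, **return** $\pi$. Otherwise select a steep pair.
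> 7. Delete from $V$ all policies that disagree with the expert at either state of the selected pair.

Without screening, the algorithm does not use $f$.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold, and let $\Pi$ have a potential of height $H$. Algorithm 1 stops within $E=H+2$ epochs, uses at most $n$ trajectories, and returns some $\hat\pi\in\Pi$. Put*

$$p_n=\min\Big\{1,\ \frac{8E\log(2E/\delta)}n\Big\}.$$

*With probability at least $1-\delta$, the following hold.*

- *The on-expert loss satisfies $\mathbb E_\xi L^\star_{\hat\pi}(\xi)\le2\Gamma_{n,\delta}$, and*
$$\mathbb P_\xi\big(L_{\hat\pi}(\xi)>2L^\star_{\hat\pi}(\xi)\big)\le p_n. \tag{3.1}$$

- *For any upper bound $B$ on $L_{\hat\pi}$ over $X$,*
$$\mathbb E_\xi\,\ell_{\hat\pi}(\xi;\hat\pi,\pi_\star)\le4\Gamma_{n,\delta}+Bp_n. \tag{3.2}$$

*With screening one may take $B=2B_\star$, independently of $T$. Without screening one may take $B=2TB_gB_\Pi$.*

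The proof is in Appendix A.

**The benefit of multiple epochs.** With screening, $p_n\le\sqrt{p_n}$ shows that (3.2) is at most $10\,\Gamma_{n,E,\delta}$ when $E$ divides $n$. This replaces the factor $12\kappa\log(2+2\kappa)$ in (1.1) by $10$. Moreover, the number of epochs affects only the $1/n$ term of (3.2). For large $n$, the bound improves on single-epoch behavior cloning by a factor of order $\kappa$.

### 3.1 Guaranteeing Safety

The next bound has no explicit dependence on $T$, even without screening.

**Proposition 3.2.** *Let $h_1,\dots,h_J$ be $L_h$-Lipschitz functions of the trajectory, each at most $-\gamma_h<0$ almost surely under the expert. On the event of Theorem 3.1, the probability that some $h_j$ is positive under $\hat\pi$ is at most $p_n+4\bar\gamma L_h\Gamma_{n,\delta}/\gamma_h$.*

*Proof.* By Lemma A.1, a violation forces $L_{\hat\pi}(\xi)>\gamma_h/(\bar\gamma L_h)$. Outside the exceptional set in (3.1), this gives $L^\star_{\hat\pi}(\xi)>\gamma_h/(2\bar\gamma L_h)$. Apply Markov's inequality. ∎

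### 3.2 The Importance of Class Geometry

**Proposition 3.3.** *Let Assumption 2.1 hold.*

*(a) Suppose $\Pi$ lies in a centered ball of radius $\Lambda$ in a Hilbert space whose norm satisfies $d(\pi,\pi')\le\|\pi-\pi'\|$. Then one may take $H\le16\bar\gamma^2\Lambda^2$, and minimum-norm interpolation implements line 3. If $\Pi$ is an entire centered ball of a reproducing kernel Hilbert space (RKHS), then $H\le4\kappa^2$.*

*(b) Suppose each member of $\Pi$ is within distance $\eta/4$, as measured by $d$, of the convex hull of $N$ fixed members. Then one may take $H\le32\kappa^2\log N$.*

For an RKHS ball with screening, (3.2) improves on the order $\kappa\Gamma_{n,\delta}$ as soon as $n\gg\kappa^2\log^2\kappa$, for large $\kappa$ and fixed $\delta$. For $n\le\kappa^2$, the earlier bound exceeds the trivial bound $B_\star$ for stable policies.

Part (b) covers smooth classes. On the ball of radius $\beta B_0$,

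$$d(\pi,\pi')\le\big(B_g+\beta B_0\operatorname{Lip}(g)\big)\operatorname{Lip}(\pi-\pi').$$

By the Arzelà–Ascoli theorem, $H$ is therefore finite whenever the policies have equicontinuous Jacobians on that ball. For the $k$-parameter classes of Tu et al. (2021, Proposition 3.3), we have $\|\theta\|\le B_\theta$ and $d(\pi_\theta,\pi_{\theta'})\le L\|\theta-\theta'\|$ for some $L$. A volumetric net gives $H\le32\kappa^2k\log(1+16\bar\gamma B_\theta L)$.

## 4 Enforcing Exponential δISS

A stronger screening test certifies stronger stability. Call the expert *two-sided* stable if (2.1) also holds when $y_{t+1}=F(y_t)+d'_t$, with $d_k-d_k'$ in place of $d_k$. This is the form of incremental stability used by Angeli (2002). It holds, for example, for contractions in a constant metric.

**Proposition 4.1.** *Take $\mathcal X=\mathbb R^p$. Replace the test in line 4 by a search for a finite trajectory violating $(\beta,\rho',\gamma)$-E-ISS, and select a steep pair along this witness. Count each witness as one trajectory, whatever its length. Then Theorem 3.1 holds with $B=2B_\star$, and every policy reaching line 5 is $(\beta,\rho',\gamma)$-E-ISS.*

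*If the expert is two-sided stable, the same holds with E-δISS in place of E-ISS, using pairs of witness trajectories. In that case, on the event of Theorem 3.1, every policy reaching line 5 has expected on-policy loss at most $2(1+2\kappa)\Gamma_{n,\delta}$.*

The search only checks a given policy. The feasible set $V$ stays convex, even if the set of stable policies is not.

## 5 The Number of Epochs Is Sharp

**Definition 5.1.** An *$E$-epoch learner* knows $f,g,\Pi,T$ and the stability parameters, and receives $n$ independent initial states from $\mathcal D$. At the start of each epoch, it specifies a batch of length-$T$ rollouts using past observations and private randomness. It uses at most $n$ rollouts in total. Each starts from one of the given states and is driven by either:

- any controller that does not call the expert; or
- a blend $\alpha_t\pi_\star+(1-\alpha_t)\pi$, with $\pi\in\Pi$ and $\alpha_t\in[0,1]$ specified in advance.

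The learner observes all visited states and the expert's actions at them. After $E$ epochs it returns a member of $\Pi$.

This covers constrained behavior cloning, DAgger, and PAILe without screening. It excludes queries at other states, such as those made by screening or by CMILe's global constraint on blends with the expert.

**Theorem 5.2.** *There are universal constants $c,C_0>0$ with the following property. Let $G\ge4$, $E\ge1$, $m=E+1$, and*

$$T\ge4\lceil\log_2(16G\sqrt m)\rceil+4,\qquad n\ge T^2G^2(G^2+m).$$

*There exist a system, a class $\Pi$, and a finite family of pairs $(\pi_\star,\mathcal D)$ such that:*

*(i) Assumptions 2.1 and 2.3 hold with $L_\Delta=6$, $\rho=1/2$, and $\beta=\gamma=C_0G$. Thus $\kappa=12C_0G$.*

*(ii) Proposition 3.3(a) applies with $\Lambda^2=137+48m/G^2$, and $L_\pi\le B_\star$ on $X$ for all $\pi\in\Pi$.*

*(iii) For every $E$-epoch learner there is a pair on which, with probability at least $1/2$,*
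$$\mathbb E_\xi L_{\hat\pi}(\xi)\ge c\,\kappa\,\Gamma_{n,1/4}.$$

The proof is in Appendix C. For $E\ge G^2$ these classes have $H=O(E)$, so the linear dependence on $H$ in Theorem 3.1 cannot be improved in general. For smaller $E$ we obtain a threshold.

**Corollary 5.3.** *There are universal constants $c,C>0$ such that the following holds for $\kappa\ge C$ and even $n\ge C\kappa^4\log^2\kappa$. Consider the instances with amplification factor $\kappa$ for which Proposition 3.3(a) applies with $\Lambda\le3L_\Delta$, and all policies satisfy $L_\pi\le B_\star$ on $X$.*

- *With $\lfloor144\kappa^2\rfloor+2$ epochs, PAILe without screening has expected on-policy loss at most $5\Gamma_{n,1/4}$ on every instance, with probability at least $3/4$.*
- *For $E\le c\kappa^2$, every $E$-epoch learner has expected on-policy loss at least $c\kappa\Gamma_{n,1/4}$ on some instance, with probability at least $1/2$.*

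*Proof.* For the first claim, apply Theorem 3.1 with $H=\lfloor144\kappa^2\rfloor$ and $B=B_\star$. The condition on $n$ gives $B_\star p_n\le B_\star/\sqrt n\le\Gamma_{n,1/4}$.

For the second, apply Theorem 5.2 with $G=\kappa/(12C_0)$, $m\le G^2$, and the smallest permitted $T$. Then $T=O(\log\kappa)$ and $\Lambda\le\sqrt{185}<3L_\Delta$. ∎

The lower bound matches the single-epoch upper bound of Tu et al. (2022) up to a constant.

## 6 Conclusion and Future Work

A number of epochs independent of the sample size removes the amplification factor from the guarantee of Tu et al. (2021). For Hilbert-bounded classes, the worst-case gain appears at $\Theta(\kappa^2)$ epochs, and fewer epochs gain at most a constant over one.

Several questions remain. Our lower bound uses a high-dimensional system and makes $\kappa$ large through $\gamma$. We have not proved it for bounded $\gamma$ and $\rho\to1$. It does not cover outputs outside $\Pi$ or arbitrary expert queries. We also do not know whether the factor $T$ in the $1/n$ term can always be removed without screening.

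## References

D. Angeli. A Lyapunov approach to incremental stability properties. *IEEE Transactions on Automatic Control*, 2002.

D. Angluin. Queries and concept learning. *Machine Learning*, 1988.

C.-A. Cheng and B. Boots. Convergence of value aggregation for imitation learning. *AISTATS*, 2018.

P. Enflo. Banach spaces which can be given an equivalent uniformly convex norm. *Israel Journal of Mathematics*, 1972.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

R. C. James. Some self-dual properties of normed linear spaces. *Annals of Mathematics Studies* 69, 1972.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

M. Mohri, A. Rostamizadeh, and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.

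A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

D. Pfrommer, T. Zhang, S. Tu, and N. Matni. TaSIL: Taylor series imitation learning. *NeurIPS*, 2022.

H. Ravanbakhsh and S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. *Autonomous Robots*, 2019.

S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. *AISTATS*, 2010.

S. Ross, G. Gordon, and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. *AISTATS*, 2011.

M. Simchowitz, D. Pfrommer, and A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. *COLT*, 2025.

S. Tu, A. Robey, and N. Matni. Closing the closed-loop distribution shift in safe imitation learning. arXiv:2102.09161v1, 2021.

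S. Tu, A. Robey, T. Zhang, and N. Matni. On the sample complexity of stability constrained imitation learning. *L4DC*, 2022.

L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila, and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

T. Zhang, D. Pfrommer, C. Pan, N. Matni, and M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061, 2025.

## A Proof of Theorem 3.1

### A.1 Preliminary Results

**Lemma A.1.** *Let $x_t=\varphi_t^\pi(\xi)$ and $y_t=\varphi_t^{\pi_\star}(\xi)$. Then $\sum_{t<T}\|x_t-y_t\|\le\bar\gamma L_\pi(\xi)$. If no pair $(x_t,y_t)$ with $t<T$ is steep, then $L_\pi(\xi)\le2L_\pi^\star(\xi)$.*

*Proof.* We have $x_{t+1}=f_{\rm cl}^{\pi_\star}(x_t)+\Delta_{\pi,\pi_\star}(x_t)$. Summing (2.1) over $t$ gives the first claim. If no pair is steep, then

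$$L_\pi(\xi)\le L^\star_\pi(\xi)+\eta\sum_{t<T}\|x_t-y_t\|\le L_\pi^\star(\xi)+\tfrac12L_\pi(\xi).$$

Rearranging gives the second claim. ∎

**Lemma A.2.** *Let $\pi\in\Pi$, $x_{k+1}=f^\pi_{\rm cl}(x_k)+d_k$, and $y_{k+1}=f^\pi_{\rm cl}(y_k)$. Suppose that $y_0=0$ or that the expert is two-sided stable. If no pair $(x_k,y_k)$ with $k<t$ is steep, then (2.1) holds at time $t$ with $\rho'$ in place of $\rho$.*

*Proof.* Regard both sequences as trajectories of the expert's closed loop. Their disturbances are $\Delta_{\pi,\pi_\star}(x_k)+d_k$ and $\Delta_{\pi,\pi_\star}(y_k)$. If $y_0=0$, the second sequence and its disturbances vanish. Under either hypothesis, for $j\le t$,

$$\|x_j-y_j\|\le r_j:=\beta\rho^j\|x_0-y_0\|+\gamma\sum_{k<j}\rho^{j-1-k}\big(\eta\|x_k-y_k\|+\|d_k\|\big).$$

Hence $r_{j+1}\le(\rho+\gamma\eta)r_j+\gamma\|d_j\|$ for $j<t$. Since $\rho+\gamma\eta=\rho'$, iterating proves the claim. ∎

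**Lemma A.3.** *Let $\pi$ minimize $\Psi$ over a convex set $V\subseteq\Pi$, and let $x,y\in\mathcal X$ form a steep pair for $\pi$. Every $\pi'\in V$ that agrees with the expert at $x$ and $y$ satisfies $\Psi(\pi')\ge\Psi(\pi)+1$.*

*Proof.* At both states $\Delta_{\pi,\pi'}=\Delta_{\pi,\pi_\star}$, so $d(\pi,\pi')>\eta$. The midpoint of the two policies lies in $V$. Minimality and (2.2) give

$$\Psi(\pi)\le\Psi\big((\pi+\pi')/2\big)\le\Psi(\pi')-1.\qquad∎$$

### A.2 Proof of Theorem 3.1

**Termination.** The set $V$ is always convex and contains $\pi_\star$. Lemma A.2 supplies the steep pair required in line 4.

With screening, all selected states lie in the ball of radius $\beta B_0$. Indeed, line 4 uses only states before the first violation, and line 5 uses only the expert and policies that passed the test.

By Lemma A.3, each execution of line 7 raises $\min_V\Psi$ by at least one. There are thus at most $H+1$ passes, and $H+2$ epochs including line 1. The number of trajectories is at most $n/2+2(E-1)\lfloor n/(4E)\rfloor\le n$.

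**On-expert loss.** Comparing the expert's trajectory with the origin gives $\|\varphi_t^{\pi_\star}(\xi)\|\le\beta\rho^tB_0$. Hence $0\le L_\pi^\star\le B_\star$.

We use the following standard bound (Mohri et al., 2018, Theorem 3.3). For a class of $[0,b]$-valued functions with Rademacher complexity $\mathcal R_k$ and $k$ independent samples, with probability at least $1-\delta'$, every mean exceeds its empirical mean by at most $2\mathcal R_k+b\sqrt{\log(1/\delta')/(2k)}$.

Jensen's inequality shows that $k\mathcal R_k$ is nondecreasing, so $\mathcal R_{n/2}\le2\mathcal R_n$. Therefore, with probability at least $1-\delta/2$, every policy retained in line 1 satisfies

$$\mathbb E_\xi L_\pi^\star(\xi)\le2\mathcal R_{n/2}(\Pi)+B_\star\sqrt{\log(2/\delta)/n}\le2\Gamma_{n,\delta}. \tag{A.1}$$

**The stopping test.** We may assume $p_n<1$. Condition on the history before a pass, and suppose its policy violates (3.1). By Lemma A.1, each fresh initial state produces a steep pair with probability greater than $p_n$. Since $\lfloor n/(4E)\rfloor\ge n/(8E)$, this policy is returned with conditional probability at most

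$$e^{-np_n/(8E)}=\frac{\delta}{2E}.$$

A union bound over passes proves (3.1) with probability at least $1-\delta/2$.

**Final bound.** On the intersection of the two events,

$$\mathbb E_\xi L_{\hat\pi}\le2\,\mathbb E_\xi L^\star_{\hat\pi}+Bp_n\le4\Gamma_{n,\delta}+Bp_n.$$

Each summand of the loss is at most $2B_gB_\Pi$, which gives the value of $B$ without screening. With screening, $L_{\hat\pi}(\xi)\le L_\Delta\sum_t\beta(\rho')^tB_0\le2B_\star$. ∎

### A.3 Proof of Proposition 4.1

By Lemma A.2, every witness contains a steep pair. Passing either new test implies passing the test in line 4. The preceding proof therefore applies unchanged.

For the last claim, regard the expert's trajectory as a disturbed trajectory of a $(\beta,\rho',\gamma)$-E-δISS policy $\pi$. The summed distance between the two rollouts is at most $2\bar\gamma L^\star_\pi(\xi)$. Thus $L_\pi\le(1+2\kappa)L_\pi^\star$, and (A.1) completes the proof. ∎

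## B Tree Height Bounds

We prove Proposition 3.3. Rounding down preserves (2.2), so it suffices to construct nonnegative real-valued potentials.

**Part (a).** Take $\Psi(\pi)=4\|\pi\|^2/\eta^2\le16\bar\gamma^2\Lambda^2$. The parallelogram identity gives

$$\Psi\Big(\frac{\pi+\pi'}2\Big)=\frac{\Psi(\pi)+\Psi(\pi')}2-\frac{\|\pi-\pi'\|^2}{\eta^2},$$

which implies (2.2).

If $\Pi$ is the ball of radius $R$, every element of norm $2R$ is a difference of two members. By Assumption 2.1(c) and homogeneity, $d(\pi,\pi')\le L_\Delta\|\pi-\pi'\|/(2R)$. Rescaling the norm gives $\Lambda=L_\Delta/2$, and hence $H\le4\kappa^2$.

**Part (b).** For a probability vector $w$, let $\pi_w$ be the corresponding mixture of the $N$ policies. Let $u$ be the uniform vector, and set

$$\Psi_0(\pi)=\min\{\mathrm{KL}(w\|u):d(\pi,\pi_w)\le\eta/4\}\in[0,\log N].$$

Suppose $d(\pi,\pi')>\eta$, and let $w,w'$ attain the two minima. Then

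$$\eta/2<d(\pi_w,\pi_{w'})\le L_\Delta\|w-w'\|_1/2.$$

The vector $\bar w=(w+w')/2$ is feasible for $(\pi+\pi')/2$. By Pinsker's inequality,

$$\frac{\mathrm{KL}(w\|u)+\mathrm{KL}(w'\|u)}2-\mathrm{KL}(\bar w\|u)=\frac{\mathrm{KL}(w\|\bar w)+\mathrm{KL}(w'\|\bar w)}2\ge\frac{\|w-w'\|_1^2}8>\frac{\eta^2}{8L_\Delta^2}.$$

Thus $32\kappa^2\Psi_0$ satisfies (2.2). ∎

## C Proof of Theorem 5.2

The expert carries a hidden word of length $m=E+1$, and each epoch reveals at most one more symbol, with high probability. An output concentrated on a wrong word incurs a large loss directly. An output spread over several words destabilizes the system.

### C.1 Construction

Set

$$\nu=\frac G{\sqrt n},\qquad \omega=\frac4G,\qquad r=G\nu,\qquad\tau=\frac\nu{8\sqrt m},\qquad Q=(r/\tau)^2,$$

$$M=16n,\qquad K=n+64M,\qquad N=\lceil8nTQ\rceil.$$

Consider words over $[N]$ of length at most $m$. Words of length $m$ are *leaves*, and the others are *internal*. The *component* of an internal word $v$ consists of the indices $v,(v,0),\dots,(v,N)$. The component of a leaf is the leaf alone.

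The state is $x=(s,w,b,y,z)$. The blocks $s,w$ are indexed by $\{0,\dots,K\}$, the blocks $b,y$ by the union of all components, and $z$ by the leaves.

Let $P_R$ be projection onto the centered Euclidean ball of radius $R$. Define $\sigma_{R,\tau}(a)=(P_Ra-\tau)_+$ coordinatewise. This map is 1-Lipschitz, has norm at most $R$, and has at most $(R/\tau)^2$ nonzero coordinates. It sends equal coordinates to equal coordinates, and zero coordinates to zero. Define the features

$$\chi=\sigma_{2G,G/2}(w),\qquad\psi=\sigma_{Gr,G\tau}(y).$$

With input $u=(u^b,u^z)$, the dynamics are

$$s^+=0,\quad w^+=GP_2s,\quad b^+=\omega\sum_{v\text{ internal}}\psi_ve_{(v,0)}+u^b,\quad y^+=GP_rb,\quad z^+=u^z.$$

In particular, $\psi(y_{t+1})=G\sigma_{r,\tau}(b_t)$.

For a leaf $\theta$, let $v_j=(\theta_1,\dots,\theta_j)$ and $k_\theta=e_\theta+m^{-1/2}\sum_{j=0}^{m-1}e_{v_j}$, so that $\|k_\theta\|=\sqrt2$. For $A\subseteq[K]$ of size $M$, define $\pi_{A,\theta}$ by

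$$\begin{aligned}
u^b&=\frac2{\sqrt n}\Big(\chi_0-\sum_{a\in A}\chi_a\Big)k_\theta+\omega\sum_{j=0}^{m-1}\Big[\psi_{v_j}e_{(v_j,\theta_{j+1})}+\big(\psi_{(v_j,0)}-\psi_{(v_j,\theta_{j+1})}\big)e_{v_j}\Big],\\
u^z&=\psi_\theta e_\theta.
\end{aligned}\tag{C.1}$$

Let $\Pi$ be the convex hull of these policies. Put $\xi_a=(e_0+e_a,0,0,0,0)$ and $X=\{\xi_a:a\in[K]\}$, so $B_0=\sqrt2$. Pair the expert $\pi_{A,\theta}$ with the uniform distribution on $\{\xi_a:a\in A\}$.

We call the first term of $u^b$ the *seed*. Along any rollout from $\xi_a$, it equals $\nu\mathbf 1\{a\notin A\}k_\theta$ at time $1$ and vanishes at all other times. Under its own distribution, the expert therefore keeps $b=y=z=0$.

### C.2 Regularity, Stability, and Complexity

**Regularity.** The feature $\chi$ has at most 16 nonzero coordinates. The seed is thus Lipschitz in $w$ with constant $16/\sqrt n\le1/G$. The rest of $u^b$ is $\sqrt2\omega$-Lipschitz in $y$, and $u^z$ is 1-Lipschitz in $y$. Every policy is therefore 3-Lipschitz, and Assumption 2.1 holds with $L_\Delta=6$.

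Each policy is a matrix applied to the 1-Lipschitz feature map $(\chi,\psi)$. Its squared Frobenius norm is at most

$$8(M+1)/n+3m\omega^2+1\le137+48m/G^2=\Lambda^2.$$

So Proposition 3.3(a) applies.

**Stability of the experts.** Let $F$ be the closed loop of $\pi_{A,\theta}$, and put

$$\|x\|_*=\|s\|+\|b\|+(\|w\|+\|y\|+\|z\|)/G.$$

Then $\|x\|/G\le\|x\|_*\le2\|x\|$. The Lipschitz estimates above and $(1+\sqrt2)\omega\le10/G$ show that $F$ is 11-Lipschitz in this norm.

We claim that $F^6\equiv0$. From any initial state, $s_t=w_t=0$ for $t\ge2$. The coordinates $(v_j,0)$ and $(v_j,\theta_{j+1})$ of $b_t$ are equal for $t\ge1$, so those of $\psi(y_t)$ are equal for $t\ge2$. By (C.1), the coordinates of $b_t$ indexed by words vanish for $t\ge3$. Those of $y_t$ then vanish for $t\ge4$. Hence $b_t=z_t=0$ for $t\ge5$, and $x_6=0$.

For $x_{t+1}=F(x_t)+d_t$, telescoping gives

$$x_t-F^t(x_0')=F^t(x_0)-F^t(x_0')+\sum_{k<t}\big[F^{t-1-k}(F(x_k)+d_k)-F^{t-1-k}(F(x_k))\big].$$

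The Lipschitz constant of $F^j$ in $\|\cdot\|_*$ is at most $11^j\mathbf 1\{j\le5\}\le22^5\,2^{-j}$. With $C_0=2\cdot22^5$, we obtain

$$\|x_t-F^t(x'_0)\|_*\le C_0\Big(2^{-t}\|x_0-x_0'\|+\sum_{k<t}2^{-(t-1-k)}\|d_k\|\Big). \tag{C.2}$$

This proves (i).

**Complexity.** Along any rollout from $X$ of a policy in $\Pi$, time $1$ contributes at most $3\nu$ to the loss. Every other time contributes $\|W\psi\|\le6Gr$, where $W$ is the difference of the two policies' matrices on $\psi$ and $\|W\|_F\le2\Lambda$. Thus

$$L_\pi\le3\nu+6TG^2\nu\le9G\le B_\star,$$

which completes (ii).

For a standard Gaussian vector $Z$, we have $\|a\|=c_1\mathbb E|\langle Z,a\rangle|$ with a universal $c_1<2$. Since $\mathbb E\|W^\top Z\|\le2\Lambda$, any vectors $\psi^{(i)}$ of norm at most $Gr$ satisfy

$$\mathbb E\sup_W\sum_{i=1}^n\varepsilon_i\|W\psi^{(i)}\|\le4\Lambda\,\mathbb E\sup_{\|a\|\le1}\sum_{i=1}^n\varepsilon_i|\langle a,\psi^{(i)}\rangle|\le4\Lambda Gr\sqrt n.$$

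The last step uses Cauchy–Schwarz and the contraction lemma: composition with a 1-Lipschitz scalar map does not increase Rademacher complexity (Mohri et al., 2018, Lemma 5.7). Summing over time gives

$$\mathcal R_n(\Pi)\le3\nu+4\Lambda TG^2\nu/\sqrt n\le50\nu.$$

Since $B_\star$ is a universal multiple of $G$, there is a universal $C_1$ with

$$\Gamma_{n,1/4}\le C_1\nu. \tag{C.3}$$

### C.3 What the Learner Can Know

Fix a representation of each member of $\Pi$ as a mixture over pairs $(A',\theta')$. For the output $\hat\pi$, let $\mu_v$ be the weight of pairs for which $v$ is a prefix of $\theta'$. Let $\lambda_a$ be the weight of pairs for which $a\in A'$. Draw the true $A$ and $\theta$ independently and uniformly.

**Lemma C.1.** *With probability at least $1/2$, we have $\mu_\theta\le1/2$, and $\lambda_a\le1/4$ for at least half of the elements $a\in A$.*

*Proof.* We first show that each rollout has a set of at most $TQ$ components, fixed before its epoch, outside of which $\psi$ stays zero.

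For a controller that does not call the expert, the whole trajectory is fixed in advance, and $\psi$ has at most $Q$ nonzero coordinates per step. For a blend, the expert's seed vanishes, so $\psi(y_3)$ is fixed in advance, and $\psi$ is zero at earlier times. After time $1$, the dynamics and policies write to a component of $b$ only when $\psi$ is nonzero on that component. The at most $Q$ components active at time $3$ therefore contain all later activity.

Now condition on $A$, the initial states, and the learner's randomness. Consider a surrogate experiment in which, during epoch $e\in\{1,\dots,E\}$, the expert drops $u^z$ and all terms of (C.1) with $j\ge e$. The preceding paragraph applies to it as well. Its observations through epoch $e$ depend only on $\theta_1,\dots,\theta_e$. The set $U_e$ of words whose components can be active in epoch $e$ thus depends only on $\theta_1,\dots,\theta_{e-1}$.

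Each word in $U_e$ of length at least $e$ is a prefix of $\theta$ with conditional probability at most $1/N$. The probability that this happens for any word in any epoch is at most $nTQ/N\le1/8$. Otherwise all dropped terms vanish, and the two experiments coincide.

The surrogate output is independent of $\theta_m$, and at most one leaf has weight above $1/2$. In the real experiment, therefore,

$$\mathbb P(\mu_\theta>1/2)\le\frac18+\frac1N\le\frac14.$$

For the second claim, the observations depend on $A$ only through the initial states. Given those states, each unseen $a$ belongs to $A$ with probability at most $M/(K-n)=1/64$. Since $\sum_a\lambda_a=M$, at most $4M$ indices have $\lambda_a>1/4$. Their expected share of $A$ is at most $n/M+4/64=1/8$. By Markov's inequality, this share exceeds $1/2$ with probability at most $1/4$. A union bound finishes the proof. ∎

### C.4 The Loss of the Output

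**Lemma C.2.** *If $\mu_\theta\le1/2$, $a\in A$, and $\lambda_a\le1/4$, then $L_{\hat\pi}(\xi_a)\ge G\nu/C_0$.*

*Proof.* Run $\hat\pi$ from $\xi_a$, and note that $\|b_2\|\le\sqrt2\nu\le r$. Let $v$ be a longest word with $\mu_v>1/2$. One exists because the empty word has weight $1$.

*Case 1: $v$ is a leaf.* Then $v\ne\theta$. We have $b_2[v]\ge\nu(\mu_v-\lambda_a)\ge\nu/4$, so $\psi_v(y_3)\ge G\nu/8$. At time $3$, coordinate $v$ of the learner's $u^z$ is at least $G\nu/16$, while the expert's is zero.

*Case 2: $v$ is internal.* Every child $vi$ has $\mu_{vi}\le1/2$. We claim that $\|b_t\|>r$ for some $t<T$. Suppose not, so that $P_r$ acts as the identity throughout.

Since $b_2[v]\ge\nu(\mu_v-\lambda_a)/\sqrt m\ge2\tau$, we have $\psi_v(y_3)\ge G\tau$. Suppose that $Y=\psi_v(y_t)\ge G\tau$, where $t\ge3$ and $t+4<T$. Then $\omega Y\ge4\tau$, and

$$b_{t+1}[(v,0)]=\omega Y,\qquad b_{t+1}[(v,i)]=\mu_{vi}\omega Y\le\omega Y/2\quad(i\ge1).$$

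It follows that $\psi_{(v,0)}(y_{t+2})-\psi_{(v,i)}(y_{t+2})\ge G\omega Y/2=2Y$ for every $i\ge1$. Hence

$$b_{t+3}[v]\ge\omega\sum_i\mu_{vi}\cdot2Y\ge\omega Y,\qquad\psi_v(y_{t+4})\ge G(\omega Y-\tau)\ge2Y.$$

After $\lceil\log_2(16G\sqrt m)\rceil$ doublings, which fit within the horizon, $\psi_v\ge16G^2\sqrt m\,\tau=2Gr$. This contradicts $\|\psi\|\le Gr$ and proves the claim.

The expert's trajectory from $\xi_a$ has $b\equiv0$. Applying (C.2) with $d_k=\Delta_{\hat\pi,\pi_\star}(x_k)$ gives $G\nu=r<\|b_t\|\le C_0L_{\hat\pi}(\xi_a)$. ∎

By Lemmas C.1 and C.2, with probability at least $1/2$ over the instance and the training,

$$\mathbb E_\xi L_{\hat\pi}(\xi)\ge\frac{G\nu}{2C_0}\ge\frac{\kappa\,\Gamma_{n,1/4}}{24C_0^2C_1}.$$

The second inequality uses (C.3) and $\kappa=12C_0G$. Averaging over $(A,\theta)$ yields a fixed instance on which this holds with probability at least $1/2$. This proves (iii). ∎
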